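# ON THE EXACT EFFICIENCY OF SUPERKERNELS IN DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

Let $J_n(K)$ be the expected $L_1$ error of the kernel estimate of a density $f$, with kernel $K$ and the best smoothing factor. Devroye (1992) bounded $\limsup J_n(L)/J_n(K)$ for superkernels $L$ and certain analytic densities. We determine all densities with $\int\sqrt f<\infty$ for which

$$\sup_K\liminf_{n\to\infty}\frac{J_n(L)}{J_n(K)}=\sup_K\limsup_{n\to\infty}\frac{J_n(L)}{J_n(K)}=\sqrt{\pi\int L^2}$$

for every superkernel $L$. They are those whose error of best $L_1$ approximation by band-limited functions varies rapidly. If the spectrum has no gaps, the same limit holds against kernels chosen afresh for each $n$. We also find the best constant in Devroye's inequality. Finally, every kernel can be replaced by a flat-topped one at the cost of a factor $2+\varepsilon$, for all densities and sample sizes, and $2$ is best possible.

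*Key words and phrases.* Density estimation, kernel estimate, superkernel, $L_1$ error, rapid variation, best approximation.

**1. Introduction.** Let $X_1,\dots,X_n$ be i.i.d. real random variables with density $f$ and characteristic function $\varphi$. We study the estimate

$$f_{nh}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad K_h(x)=\frac1hK\Big(\frac xh\Big),$$

in which the *kernel* $K$ is any real integrable function with $\int K=1$. Put

$$J_n(K)=\inf_{h>0}\mathbb E\int|f_{nh}-f|,\qquad J_n^*=\inf_KJ_n(K).$$

Thus $J_n^*$ is the error of someone who knows $f$ and designs a new kernel for each sample size.

For square error, Watson and Leadbetter (1963) computed the analogue of $J_n^*$, and Davis (1977) compared it with the error of the nonintegrable kernel $\sin x/(\pi x)$. Later work on square error includes Hall and Marron (1988), Chacón, Montanero and Nogales (2007), Glad, Hjort and Ushakov (2007) and Efromovich (2008). In $L_1$ one uses superkernels, whose Fourier transform equals 1 on $[-1,1]$ [see Devroye and Lugosi (2001), Chapter 17]. Stepanova (2011) obtained a local minimax upper bound, with an explicit constant, for analytic densities and trapezoidal kernels that change with $n$.

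The sharpest $L_1$ comparison between superkernels and other kernels that we know of is Theorem 5 of Devroye (1992). Put $\Phi(u)=\int_{|t|\ge u}|\varphi|$. That theorem assumes that $f$ has a moment of order greater than one, that $\int f^\alpha<\infty$ for some $\alpha\in(0,1/2]$, that $|\varphi|$ is positive and monotone on $[0,\infty)$ with $\inf_u|\varphi(u)|/\Phi(u)>0$, and that $\log(1/\Phi)$ is regularly varying of order $\theta$. Such densities are analytic. Under mild conditions on the superkernel $L$ and the fixed kernel $K$, it gives

$$\limsup_{n\to\infty}\frac{J_n(L)}{J_n(K)}\le(1-\alpha)^{-1/(2\theta)}\sqrt{\pi\int L^2}.\tag{1}$$

The first factor disappears if $\alpha$ can be taken arbitrarily small or if $\log(1/\Phi)$ varies rapidly.

Our main result, Theorem 3, replaces these hypotheses by $\int\sqrt f<\infty$ and one further condition, which is necessary and sufficient for

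$$\sup_K\liminf_{n\to\infty}\frac{J_n(L)}{J_n(K)}=\sup_K\limsup_{n\to\infty}\frac{J_n(L)}{J_n(K)}=\sqrt{\pi\int L^2}\tag{2}$$

to hold for all superkernels. The suprema run over all kernels. Analyticity, monotonicity and moments are not needed. Under a second condition, which excludes gaps in the spectrum, we prove that $J_n(L)/J_n^*\to\sqrt{\pi\int L^2}$. Both conditions hold in the cases where the first factor of (1) disappears. For the rest of Devroye's class, Theorem 4 replaces $J_n(K)$ in (1) by $J_n^*$ and $1-\alpha$ by $(2-2\alpha)/(2-\alpha)$, which is best possible. Theorem 5 deals with arbitrary densities and finite $n$.

The results have limits. As in (1), the smoothing factor is the ideal one and is not selected from the data. We characterize the identity (2), not the upper bound alone. The necessity of the second condition is proved only under extra assumptions.

**2. Smooth densities.** We write $\hat g(t)=\int e^{itx}g(x)\,dx$ and $\|\cdot\|_p$ for the $L_p$ norm. Subscripts $j,k,l,n,N$ are indices, not dilations. The constant $C$ may change from line to line. For a closed set $S$ and a possibly complex $g\in L_1$, let

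$$[g]_S=\inf\{\|e\|_1:\ e\in L_1,\ \hat e=\hat g\text{ on }S\}.$$

This is a translation invariant seminorm that increases with $S$. We have $\sup_S|\hat g|\le[g]_S\le\|g\|_1$ and $[g*e]_S\le[g]_S[e]_S$, and $[g]_{-S}=[g]_S$ for real $g$. We measure smoothness by

$$\Delta(u)=[f]_{\{|t|\ge u\}}.$$

This is the $L_1$ distance from $f$ to the functions whose transform vanishes off $[-u,u]$. It decreases to 0. Given $\delta>0$, put $I_j=[j\delta,(j+1)\delta]$. Our two conditions are the following.

**(C1)** $\Delta$ is positive, and $\Delta(cu)/\Delta(u)\to0$ as $u\to\infty$ for every $c>1$.

**(C2)** For all $c>1$ and $\delta>0$, the integers $j\ge1$ with $[f]_{I_j}<\Delta(cj\delta)$ have asymptotic density zero.

Since $|\varphi(u)|\le\Delta(u)$, both hold if

$$\Delta(cu)/|\varphi(u)|\to0\quad\text{as }u\to\infty,\text{ for every }c>1.\tag{3}$$

EXAMPLE 1. Convex tails. Let $\varphi$ be real, and positive and convex for large $t$, with $\varphi(ct)/\varphi(t)\to0$ for all $c>1$. Replace $\varphi$ on $[0,u]$ by its tangent at $u$ and extend it evenly. Pólya's criterion gives, for large $u$,

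$$\Delta(u)\le\varphi(u)+u|\varphi'(u)|\le C_c\,\varphi(u/c),$$

so (3) holds. This covers the normal, logistic, Student and symmetric stable laws. It also covers nonanalytic densities for which $\varphi(t)$ is eventually a multiple of $\exp(-t^\theta)$, $0<\theta<1$, or of $\exp(-\log^pt)$, $p>1$.

EXAMPLE 2. Finite normal mixtures. If $\sigma^2$ is the least variance, then $\varphi(t)=e^{-\sigma^2t^2/2}(P(t)+o(1))$, where $P$ is a nonzero trigonometric sum. By equivalence of norms in finite dimension, $\max_{I_j}|P|$ is bounded away from zero in $j$. Example 1, applied to each component, gives $\Delta(u)=O(u^2e^{-\sigma^2u^2/2})$. So (C1) and (C2) hold, although $\varphi$ may have infinitely many zeros.

EXAMPLE 3. Gaps. Throughout the paper, $w$ is the Schwartz density whose transform is the normalized self-convolution of a fixed even, unimodal $C^\infty$ bump on $[-1/2,1/2]$. Then $w(0)>0$, and $\hat w$ is nonincreasing on $[0,\infty)$ and vanishes off $[-1,1]$. The analytic density $f(x)=w(x)\sum_{k\in\mathbb Z}e^{-|k|}e^{4ikx}$ has $\Delta(u)\asymp e^{-u/4}$, and $\varphi=0$ on each $[4k+1,4k+3]$. It satisfies (C1) but not (C2).

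Section 3 contains the bounds on which everything rests. Exact rates are stated in Section 4 and proved in Section 5. Kernels are compared in Sections 6 and 7.

**3. Upper and lower bounds for the performance.** Let $W$ be the class of functions with $\|G\|_W=\sum_j(\int_j^{j+1}G^2)^{1/2}<\infty$. It is closed under dilation and under convolution with $L_1$. For a kernel $K$, define

$$r(K)=\max\{r\ge0:\hat K=1\text{ on }[-r,r]\},\qquad\kappa(K)=\sqrt{\frac{\pi\int K^2}{r(K)}}\in(1,\infty].$$

A *superkernel* is a kernel $L\in W$ with $r(L)=1$. This includes the superkernels in Devroye's theorem. We call $L$ *smooth* if $\hat L$ is even, $C^\infty$ and compactly supported, with values in $[0,1)$ off $[-1,1]$. If the support lies in $[-c,c]$, then $\pi\int L^2\le c$. As $c\downarrow1$, such kernels tend pointwise to $\sin x/(\pi x)$, so $\|L\|_1\to\infty$.

We also use the trapezoidal superkernels $F(x)=\sin(ax)\sin((a+1)x)/(\pi ax^2)$, $a>0$. They have $F'\in L_1$ and compactly supported $\hat F$. The Cauchy–Schwarz inequality gives $\|F\|_1\le\sqrt{1+1/a}$, which is as close to 1 as we wish.

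With $\mu_n$ the empirical measure, put

$$R_n(K)=\mathbb E\|K*\mu_n-f\|_1,\quad B(K)=\|K*f-f\|_1,\quad V_n(K)=\mathbb E\|K*\mu_n-K*f\|_1.$$

By the triangle, Jensen and Young inequalities,

$$\max(B,V_n/2)\le R_n\le B+V_n,\qquad V_n(G*H)\le\|H\|_1V_n(G).\tag{4}$$

Evaluating the transforms at one $t$ with $0<|\varphi(t)|<1$ shows that $B$ and $V_n$ cannot both be arbitrarily small, so $J_n^*>0$. We need three classical facts.

FACT 1 [Devroye and Györfi (1985), page 90]. Let $Z_1,\dots,Z_m$ be i.i.d. with $|Z_i|\le M$ and variance $\sigma^2$, and let $\mathcal N$ be standard normal. For a universal $C_0$ and all real $b$,

$$\Big|\,\mathbb E\big|\textstyle\sum_i(Z_i-\mathbb EZ_i)+b\big|-\mathbb E|\sigma\sqrt m\,\mathcal N+b|\,\Big|\le C_0M.$$

The second expectation is at least $\sigma\sqrt{2m/\pi}$, with equality at $b=0$.

FACT 2 [Wiener's lemma; see Katznelson (2004), Chapter VIII]. If $g\in L_1$, $a$ is a constant and $|a+\hat g|$ is bounded away from zero on a closed set $S$, then $1/(a+\hat g)$ agrees on $S$ with a function of the same form.

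FACT 3 (the Carlson–Beurling inequality). If $\psi$ is locally absolutely continuous and $\psi,\psi'\in L_2$, then $\psi=\hat g$ with $\|g\|_1^2\le\|\psi\|_2\|\psi'\|_2$.

We begin with the bias. Part (a) below is standard in approximation theory and is used by Stepanova (2011). The other parts are converses.

LEMMA 1. *Let $K$ be a kernel. The following hold for all $h>0$, with $C$ independent of $h$.*

(a) *If $r(K)>0$, then $B(K_h)\le(1+\|K\|_1)\Delta(r(K)/h)$.*

(b) *If $\hat K$ omits the value 1 on a closed set $S$, then $[f]_{S/h}\le CB(K_h)$.*

(c) *If* (C1) *holds, $s>0$ and $\hat K(s)\ne1$, then $\Delta(s/h)\le CB(K_h)$.*

PROOF. If $\hat e=\varphi$ for $|t|\ge r(K)/h$, then $f-K_h*f=e-K_h*e$. This gives (a).

In (b), $|1-\hat K|$ is bounded away from zero on $S$ by the Riemann–Lebesgue lemma. By Fact 2, $(a+\hat g)(1-\hat K)=1$ on $S$ for some $a$ and $g\in L_1$. With $b=f-K_h*f$, the transform of $ab+g_h*b$ equals $\varphi$ on $S/h$.

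For (c), take $s<s'<s''$ such that $\hat K$ omits 1 on $S=\{s\le|t|\le s''\}$. Let $U$ be a kernel with $r(U)=s'$ and $\hat U=0$ off $[-s'',s'']$. If $\hat e=\varphi$ on $S/h$, the transform of $f-U_h*f+U_h*e$ equals $\varphi$ for all $|t|\ge s/h$. By (a) and (b),

$$\Delta(s/h)\le C\Delta(s'/h)+CB(K_h).$$

By (C1), the first term on the right is at most $\Delta(s/h)/2$ for $h$ below some $h_0$. Since $\Delta>0$, $\varphi$ has unbounded support. Choose $t$ with $\varphi(t)\ne0$ so large that $|\hat K(ht)|\le1/2$ for all $h\ge h_0$. For these $h$, $B(K_h)\ge|\varphi(t)|/2$, while $\Delta\le1$. □

The next lemma extends the upper bound in Lemma 2 of Devroye (1992) by removing the moment conditions. Its proof uses the maximal function of Peetre (1975). Here and below, limits in $n$ may be taken along a subsequence.

LEMMA 2. *Let $\int\sqrt f<\infty$ and $G\in W$. For a universal $C$ and all $n,h$,*

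$$V_n(G_h)\le C\|G\|_W\Big(\frac{\int\sqrt f}{\sqrt{nh}}+\Delta(1/h)\Big).\tag{5}$$

*Suppose that $h\to0$, $nh\to\infty$ and $\Delta(s/h)=o(1/\sqrt{nh})$ for some fixed $s>0$. Then $v_n=\mathbb E|G_h*\mu_n-G_h*f|$ satisfies, for every $T\ge0$,*

$$\limsup_{n\to\infty}\sqrt{nh}\int_{|x|\ge T}v_n\le\sqrt{\frac2\pi}\,\|G\|_2\int_{|x|\ge T}\sqrt f.\tag{6}$$

PROOF. Since $G_h=(G_s)_{h/s}$, we may take $s=1$. Let $g\in L_1$ be continuous with $\hat g=0$ off $[-1/h,1/h]$. It is bounded, so

$$g^*(x)=\sup_y|g(y)|(1+|x-y|/h)^{-4}$$

is finite. Let $P$ be the density $(1+|x|)^{-2}/2$. A smooth superkernel $U$ satisfies $g=g*U_h$ and $|U(x)|\le C(1+|x|)^{-4}$. Hence

$$g^*(x)\le\frac Ch\int|g(z)|(1+|x-z|/h)^{-4}dz\le C\sqrt{g^*(x)}\;P_h*\sqrt{|g|}\,(x).$$

Use $\sqrt{|g|}\le\sqrt f+\sqrt{|f-g|}$ and Jensen's inequality to obtain

$$g^*\le C(P_h*\sqrt f)^2+CP_h*|f-g|.$$

Since $f\le|g|+|f-g|$, the same bound holds for $m(x)=h^{-1}\int_{x-h}^{x+h}f$.

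Suppose first that $G$ vanishes off $[j,j+1]$. We have $v_n\le2|G_h|*f$ and $v_n^2\le(G_h)^2*f/n$. By the Cauchy–Schwarz inequality and the subadditivity of $y\mapsto\min(y,\sqrt{y/(nh)})$,

$$\frac1h\int_x^{x+h}v_n\le2\|G\|_2\min\Big(m,\sqrt{\frac m{nh}}\Big)(x-jh)\le\frac{C\|G\|_2}{\sqrt{nh}}D_n(x-jh),$$

where $D_n=P_h*\sqrt f+\sqrt{nh}\,P_h*|f-g|$. For general $G$, sum this over the pieces $G1_{[j,j+1)}$. Integrating over $x$ and optimizing over $g$ gives (5).

Under the further assumptions we can choose $g$ so that $D_n\to\sqrt f$ in $L_1$. Integrating over $|x|\ge T-h$ and using dominated convergence in $j$, we get

$$\limsup\sqrt{nh}\int_{|x|\ge T}v_n\le C\|G\|_W\int_{|x|\ge T}\sqrt f.\tag{7}$$

If $G$ is bounded, Fact 1 gives

$$\sqrt{nh}\,v_n\le\sqrt{(2/\pi)(G^2)_h*f}+C_0\|G\|_\infty/\sqrt{nh},$$

and $(G^2)_h*f\to\|G\|_2^2f$ in $L_1$. Use this on $T\le|x|\le T'$, use (7) on $|x|\ge T'$, and let $T'\to\infty$. This proves (6) for bounded $G$. Bounded functions are dense in $W$, so (7) extends it to all $G\in W$. □

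We turn to lower bounds that hold uniformly over all kernels.

LEMMA 3. *For every density, kernel and $n$, $\|K\|_1\le1+8\sqrt n\,R_n(K)$.*

PROOF. For centered i.i.d. variables, symmetrization and Khintchine's inequality give

$$\mathbb E\Big|\sum Z_i\Big|\ge\frac1{\sqrt{12}}\,\mathbb E\Big(\sum Z_i^2\Big)^{1/2}\ge\sqrt{\frac n{12}}\,\mathbb E|Z_1|.$$

Hence $\sqrt{12n}\,V_n(K)\ge V_1(K)\ge\|K\|_1-1-B(K)$. Now apply (4). □

LEMMA 4. *Let $f$ be any density and $0<a<\pi^{-1}\int\sqrt f$. There are $\delta>0$ and $n_0$ such that, for all $n\ge n_0$ and all kernels $K$,*

$$\sqrt n\,R_n(K)\ge aQ(K)-5,\qquad\text{where}\quad Q(K)^2=\delta\sum_{j:\ I_j\subset[-n^{1/4},\,n^{1/4}]}[K]_{I_j}^2.$$

PROOF. Fix $\eta\in(0,1)$, a trapezoidal $F$ with $\|F\|_1\le1+\eta$, and $T$ with $p=\int_{-T}^Tf\ge1-\eta$. Put $\tilde f=f1_{[-T,T]}$, $\tau=n^{-1/4}$ and $H=K*F_\tau$. Then $Q(H)=Q(K)$, and $Q$ is a continuous seminorm on $L_1$.

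STEP 1. *If $G\in L_2$ vanishes off an interval of length $2T$, then $Q(G)\le\sqrt{2\pi}(1+2\delta T)\|G\|_2$.*

We adapt Gallagher's (1967) proof of the large sieve. By translation, take the interval to be $[-T,T]$. Let $t_0$ minimize $|\hat G|$ on $I=I_j$, and put $d=\|\hat G'\|_{L_2(I)}$. By dilating and modulating trapezoidal kernels, we can represent the constant $\hat G(t_0)$ on $I$ as the transform of a function whose $L_1$ norm is arbitrarily close to $|\hat G(t_0)|$.

The difference $\hat G-\hat G(t_0)$ is bounded by $\sqrt\delta\,d$ on $I$. Continue it linearly to zero across the two adjacent intervals. The resulting function $\psi$ has $\|\psi\|_2^2\le3\delta^2d^2$ and $\|\psi'\|_2^2\le3d^2$. By Fact 3,

$$\sqrt\delta\,[G]_I\le\|\hat G\|_{L_2(I)}+2\delta\|\hat G'\|_{L_2(I)}.$$

Take $\ell_2$ norms over $j$ and apply Plancherel's identity.

STEP 2. Put $G^x(z)=H(z)\tilde f(x-z)^{1/2}$. Then $\|G^x\|_2^2=H^2*\tilde f(x)$, and $\int G^x\,dx=H\int\tilde f^{1/2}$ as an $L_1$-valued integral. By Step 1 and the triangle inequality for $Q$,

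$$Q(K)\int\sqrt{\tilde f}\le\sqrt{2\pi}(1+2\delta T)\int\sqrt{H^2*\tilde f}.\tag{8}$$

STEP 3. We have $(1+\eta)R_n(K)\ge\mathbb E\|H*\mu_n-F_\tau*f\|_1$. Condition on which observations fall outside $[-T,T]$ and on their values. The other $m$ observations are i.i.d. with density $\tilde f/p$, and $\mathbb E\sqrt m\ge\mathbb Em/\sqrt n=p\sqrt n$. For such an observation $X$, the standard deviation $\sigma(x)$ of $H(x-X)$ satisfies $p\sigma\ge(pH^2*\tilde f)^{1/2}-|H*\tilde f|$. By Fact 1,

$$\sqrt n\,\mathbb E|H*\mu_n-F_\tau*f|\ge\sqrt{\frac{2p}\pi H^2*\tilde f}-|H*\tilde f|-\frac{C_0M}{\sqrt n},$$

where $M(x)=\sup_{|y|\le T}|H(x-y)|$. The last two terms are controlled by

$$\|H*\tilde f\|_1\le2\big(1+B(K)+\eta\|K\|_1\big),\qquad\int M\le\|H\|_1+2T\|H'\|_1\le Cn^{1/4}\|K\|_1,$$

with $C$ depending only on $F$ and $T$. Write $\rho=\sqrt n\,R_n(K)$. By Lemma 3,

$$\sqrt{\frac{2p}\pi}\int\sqrt{H^2*\tilde f}\le(1+\eta)\rho+2+\frac{2\rho}{\sqrt n}+(2\eta+Cn^{-1/4})(1+8\rho)\le(1+18\eta)\rho+5$$

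for $n\ge n_0$, where $n_0$ does not depend on $K$. Combine this with (8), and choose first $\eta$ small, then $T$ large, then $\delta$ small. □

Whenever $\int\sqrt f<\infty$, we put

$$A=\frac{\sqrt2}\pi\int\sqrt f.$$

LEMMA 5. *Let $\int\sqrt f<\infty$, $z_n\to\infty$ and $z_n=o(n^{1/4})$.*

(a) *For every kernel $K$,*

$$\liminf_{n\to\infty}\sqrt{n/z_n}\inf_{h\le1/z_n}R_n(K_h)\ge A\sqrt{\pi\int K^2}.$$

(b) *Suppose that for each $\delta>0$ there are $\eta_n\to0$ such that $J_n^*\le\eta_n[f]_{I_j}$ for all but $o(z_n)$ of the intervals $I_j\subset[0,z_n]$. Then $\liminf\sqrt{n/z_n}\,J_n^*\ge A$.*

PROOF. (a) Put $y=n^{1/4}/2$ and fix $Y>0$. For large $n$, $Q(K_h)^2\ge h^{-1}\int_{-hy}^{hy}|\hat K|^2$. If $hy\ge Y$, this is at least $z_n\int_{-Y}^Y|\hat K|^2$. If $hy<Y$, it is at least $y\inf_{0<v\le Y}v^{-1}\int_{-v}^v|\hat K|^2$, which is of larger order than $z_n$. Apply Lemma 4, and let $Y\to\infty$ and $a\uparrow\pi^{-1}\int\sqrt f$.

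(b) Choose $K$, depending on $n$, with $R_n(K)\le2J_n^*$. For every interval $I$,

$$[f]_I\le[K]_I[f]_I+B(K).$$

So $[K]_{I_j}\ge1-2\eta_n$ on the stated intervals and on their mirror images. Hence $Q(K)^2\ge(2-o(1))z_n$, and Lemma 4 applies. □

**4. Exact rates of convergence.** Define

$$u_n=\inf\{u>0:\Delta(u)\le\sqrt{u/n}\},\qquad\varepsilon_n=\sqrt{u_n/n}.$$

THEOREM 1. *Assume $\int\sqrt f<\infty$ and* (C1). *For every kernel $K$,*

$$\liminf_{n\to\infty}J_n(K)/\varepsilon_n\ge A\kappa(K).$$

*If $K\in W$, then $J_n(K)/\varepsilon_n\to A\kappa(K)$.*

THEOREM 2. *Assume $\int\sqrt f<\infty$ and* (C1).

(a) *If* (C2) *holds, then $J_n^*\sim A\varepsilon_n$.*

(b) *Suppose that*

$$f>0\ \text{a.e.},\qquad\sqrt f\in W,\qquad u\Delta(cu)/\Delta(u)\to0\ \text{ for all }c>1.\tag{9}$$

*If* (C2) *fails, then $\liminf J_n^*/\varepsilon_n<A$.*

REMARK 1. A moment of order greater than one implies $\sqrt f\in W$. The density of Example 3 satisfies (9). For it, superkernels are as good as any fixed kernel, but a kernel that changes with $n$ can do better by using the gaps.

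REMARK 2. The normal density. Here $u_n\sim\sqrt{\log n}$ and $\int\sqrt f=(8\pi)^{1/4}$. The least expected $L_1$ error over all kernels and smoothing factors is therefore

$$J_n^*\sim\Big(\frac{32\log n}{\pi^3}\Big)^{1/4}\frac1{\sqrt n}.$$

REMARK 3. Polynomial tails. Student's density with $\nu>1$ degrees of freedom has $u_n\sim\log n/(2\sqrt\nu)$. If $\varphi(t)=\exp(-|t|^a)$ with $1<a<2$, then $u_n\sim(\frac12\log n)^{1/a}$. For these laws (1) carries the extra factors $\sqrt{1+1/\nu}$ and $(1+1/a)^{1/(2a)}$. Theorem 1 removes both.

**5. Proofs of Theorems 1 and 2.** As in Devroye (1992), the bias falls so steeply that the variation alone determines the optimal error. Condition (C1) implies that $\Delta$ decreases faster than every power. So $u_n\to\infty$ and $u_n=n^{o(1)}$. For $c>1$, the definition of $u_n$ gives $\Delta(\sqrt c\,u_n)\le c^{1/4}\varepsilon_n$ and $\Delta(u_n/\sqrt c)\ge c^{-1/4}\varepsilon_n$. By (C1),

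$$\Delta(cu_n)=o(\varepsilon_n),\qquad\varepsilon_n=o(\Delta(u_n/c)).\tag{10}$$

The definition also gives $u_n\le u_{n+1}\le(1+1/n)u_n$.

PROOF OF THEOREM 1. Take $c>1$ and $s>r(K)$ with $\hat K(s)\ne1$. By Lemma 1(c) and (10), $B(K_h)/\varepsilon_n\to\infty$ uniformly over $h\ge cs/u_n$. For smaller $h$, apply Lemma 5(a) with $z_n=u_n/(cs)$. We obtain

$$\liminf J_n(K)/\varepsilon_n\ge A\sqrt{\frac{\pi\int K^2}{cs}}.$$

Let $c\downarrow1$ and $s\downarrow r(K)$.

For the upper bound we may assume $r(K)>0$. Take $h=r(K)/(cu_n)$. The bias is $o(\varepsilon_n)$ by Lemma 1(a) and (10). Lemma 2, with $s=r(K)$ and $T=0$, gives $V_n(K_h)\le(A\kappa(K)\sqrt c+o(1))\varepsilon_n$. Let $c\downarrow1$. □

PROOF OF THEOREM 2. Theorem 1, applied to smooth superkernels, gives $\limsup J_n^*/\varepsilon_n\le A$. Put $z_n=u_n/c^2$. Under (C2), all but $o(z_n)$ of the intervals $I_j\subset[0,z_n]$ have $[f]_{I_j}\ge\Delta(u_n/c)$. By (10) and Lemma 5(b), $\liminf J_n^*/\varepsilon_n\ge A/c$ for every $c>1$. This proves (a).

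For (b), we lower the transform of a superkernel slightly on the gaps.

STEP 1. Let (C2) fail for $c$ and $\delta$. Call $I_j$ a gap if $[f]_{I_j}<\Delta(cj\delta)$, and put $b=c^{1/4}$. There are $\gamma>0$ and arbitrarily large $v$ such that $[v/b,v]$ contains at least $\gamma v$ gaps. Otherwise, summation over geometric blocks would show that the gaps have density zero. For each such $v$, let $\mathcal J$ index $\lfloor\gamma v\rfloor$ of these gaps, and let $n$ be the first integer with $u_n\ge v$. We work along this subsequence, on which $u_n\sim v$.

Let $\hat\chi\ge0$ be a $C^\infty$ function supported in $[0,\delta]$ with $\int\hat\chi=1$, and put

$$G(x)=2\operatorname{Re}\Big(\chi(x)\sum_{j\in\mathcal J}e^{-ij\delta x}\Big).$$

The transform of the $j$th term is supported in $I_j$. So $\int G=0$, $\int\hat G=2|\mathcal J|$ and, by (9) and (10),

$$\|G*f\|_1\le2\|\chi\|_1\sum_{j\in\mathcal J}[f]_{I_j}\le Cv\Delta(b^3v)=o(\Delta(b^2v))=o(\varepsilon_n).$$

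STEP 2. The trigonometric sum has period $2\pi/\delta$ and mean square $|\mathcal J|$. Hence $\int_l^{l+1}G^2\le Cu_n(1+|l|)^{-4}$ for all integers $l$. It follows that $g_n=\sqrt{G^2*f/u_n}$ satisfies

$$\Big(\int_l^{l+1}g_n^2\Big)^{1/2}\le d_l:=C\sum_k(1+|l-k|)^{-2}\Big(\int_k^{k+1}f\Big)^{1/2}.$$

By (9), $\sum d_l<\infty$. In particular $\sup_n\int_{|x|>T}g_n\to0$ as $T\to\infty$. Splitting the line according to whether $f\ge\eta$, we also get

$$\omega(\eta):=\sup_n\int\min\Big(g_n,\frac{\eta g_n^2}{\sqrt f}\Big)\le C\sqrt\eta+\sum_ld_l\,\big|\{f<\eta\}\cap[l,l+1]\big|^{1/2}.$$

Since $f>0$ a.e., $\omega(\eta)\to0$ as $\eta\downarrow0$.

STEP 3. Take a smooth superkernel $L$, $s>1$ and $h=1/(su_n)$. The kernel $K=L_h-\eta G$ has $B(K)=o(\varepsilon_n)$ and $\|K\|_\infty=O(u_n)$. By the Cauchy–Schwarz inequality, the functions $L_hG/u_n$ are bounded in $L_1$, and their $L_1$ norm outside any fixed neighborhood of 0 tends to zero. By Parseval's identity, their integrals equal $|\mathcal J|/(\pi u_n)\to\gamma/\pi$. Therefore

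$$K^2*f/u_n-\eta^2g_n^2\to\ell f\quad\text{in }L_1,\qquad\ell=s\|L\|_2^2-2\eta\gamma/\pi.$$

For small $\eta$, independently of $L$ and $s$, we have $\ell\ge1/4$. Then

$$\sqrt{\ell f+\eta^2g_n^2}\le\sqrt{\ell f}+\eta\min(g_n,\eta g_n^2/\sqrt f).$$

By Fact 1, the contribution of $[-T,T]$ to $V_n(K)/\varepsilon_n$ is at most $\sqrt{2\ell/\pi}\int\sqrt f+\eta\omega(\eta)+o(1)$. By (6), the contribution of $|x|>T$ is at most $C\int_{|x|>T}\sqrt f+\eta\int_{|x|>T}g_n+o(1)$. Let $T\to\infty$ and then $s\|L\|_2^2\downarrow1/\pi$. We obtain

$$\liminf J_n^*/\varepsilon_n\le A\sqrt{1-2\eta\gamma}+\eta\omega(\eta),$$

which is less than $A$ for small $\eta$. □

**6. Optimality of superkernels.** We can now state the main result.

THEOREM 3. *Let $\int\sqrt f<\infty$. The following are equivalent.*

(i) *Condition* (C1) *holds.*

(ii) *Identity* (2) *holds for every superkernel $L$.*

(iii) *$J_n(L)/J_n(\tilde L)\to\|L\|_2/\|\tilde L\|_2$ for all smooth superkernels $L$ and $\tilde L$.*

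*In that case $\inf_L\sup_K\limsup J_n(L)/J_n(K)=1$. If* (C2) *holds as well, then for every superkernel $L$,*

$$\lim_{n\to\infty}\frac{J_n(L)}{J_n^*}=\sqrt{\pi\int L^2}.$$

*Under* (C1) *and* (9), *$\inf_L\limsup J_n(L)/J_n^*=1$ if and only if* (C2) *holds.*

PROOF. Every kernel has $\kappa(K)>1$, and smooth superkernels come arbitrarily close to 1. So the implication (i) ⇒ (ii) and the statements after (iii) follow from Theorems 1 and 2.

Assume (ii). For every $K$,

$$\liminf\frac{J_n(L)}{J_n(\tilde L)}\ge\frac1{\kappa(\tilde L)}\liminf\frac{J_n(L)}{J_n(K)}.$$

Take the supremum over $K$, and then exchange $L$ and $\tilde L$. This gives (iii). It remains to derive (C1) from (iii).

STEP 1. *$\Delta$ is positive.* If $\Delta(u)=0$, then Lemma 1(a) and (5), with $h=1/u$, give $J_n(L)=O(n^{-1/2})$ for a fixed smooth superkernel $L$. By (iii) and Lemma 3, $\|\tilde L\|_1\le1+C\|\tilde L\|_2$ for all smooth superkernels $\tilde L$. This fails as the support of the transform of $\tilde L$ shrinks to $[-1,1]$.

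STEP 2. Fix $c>1$ and a smooth superkernel $L$ with $\hat L=0$ off $[-c,c]$. Write $J_n=J_n(L)$, which tends to zero by Lemma 1(a) and (5). Choose $h=h_n$ with $R_n(L_h)\le(1+1/n)J_n$. Then

$$\Delta(c/h_n)\le B(L_h)\le2J_n.\tag{11}$$

For $0<\eta<1$, $\tilde L=(1-\eta)L_{1/c}+\eta L$ is a smooth superkernel. Since $R_n$ is convex,

$$J_n(\tilde L)\le R_n(\tilde L_{ch})\le(1-\eta)R_n(L_h)+\eta R_n(L_{ch}).$$

By (iii), $\liminf R_n(L_{ch})/J_n\ge(\|\tilde L\|_2/\|L\|_2-1)/\eta$. As $\eta\downarrow0$, the ratio of the norms tends to $\sqrt c>1$. Hence $R_n(L_{ch})/J_n\to\infty$. On the other hand $L_{ch}=L_{ch}*L_h$, so $V_n(L_{ch})=O(J_n)$ by (4). Thus $B(L_{ch})/J_n\to\infty$, and Lemma 1(a) gives

$$\Delta(1/(ch_n))/J_n\to\infty.\tag{12}$$

STEP 3. Jensen's inequality gives $nV_n\le(n+1)V_{n+1}$, so $J_n\le5J_{n+1}$ by (4). For large $u$, let $n$ be the first integer with $2J_n<\Delta(u)$. Then $n\to\infty$ as $u\to\infty$, and $\Delta(u)\le2J_{n-1}\le10J_n$. By (11), $u<c/h_n$. By (12),

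$$\frac{\Delta(u/c^2)}{\Delta(u)}\ge\frac{\Delta(1/(ch_n))}{10J_n}\to\infty.$$

Since $c>1$ is arbitrary, (C1) holds. □

The hypotheses of (1) control $|\varphi|$ but not the phase of $\varphi$, and they do not imply (C1). We now find exactly how much they give. For $0<\alpha\le1/2$ and $0<\theta\le\infty$, let $\mathcal D(\alpha,\theta)$ be the class of densities such that $\int f^\alpha<\infty$, $|\varphi|$ is positive, integrable and nonincreasing on $[0,\infty)$, and $\Lambda=\log(1/\Phi)$ satisfies $\Lambda(cu)/\Lambda(u)\to c^\theta$ for all $c>1$.

THEOREM 4. *Let $\beta=(2-2\alpha)/(2-\alpha)$, so that $\beta>1-\alpha$.*

(a) *For every $f\in\mathcal D(\alpha,\theta)$ and every superkernel $L$,*

$$\limsup_{n\to\infty}\frac{J_n(L)}{J_n^*}\le\beta^{-1/(2\theta)}\sqrt{\pi\int L^2}.$$

(b) *Let $\theta<\infty$ and $q<\beta^{-1/(2\theta)}$. There are $f\in\mathcal D(\alpha,\theta)$ and a Schwartz kernel $K$ such that $\limsup J_n(L)/J_n(K)\ge q\sqrt{\pi\int L^2}$ for every superkernel with $\hat L\ne1$ off $[-1,1]$. If $\theta\ge1$, this $f$ satisfies all the hypotheses of* (1).

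PROOF OF (a). The assumption on $\Lambda$ implies $\Lambda(u)/\log u\to\infty$ and $u\Phi(cu)/\Phi(u)\to0$ for $c>1$. By monotonicity,

$$\Phi(u)-\Phi(cu)\le2(c-1)u|\varphi(u)|,\qquad2(1-1/c)u|\varphi(u)|\le\Phi(u/c).$$

So, for large $u$,

$$\Phi(cu)\le|\varphi(u)|\le\Phi(u/c).\tag{13}$$

In particular, $f$ has bounded derivatives of all orders.

Fix an integer $m\ge3$. Put $\alpha'=\alpha+1/m$, $s_j=\sup_{[j,j+1]}f$ and $a_j=\int_j^{j+2}f^\alpha$. By scaling and compactness, polynomials of degree less than $m$ satisfy $|P(0)|^\alpha\le C\ell^{-1}\int_0^\ell|P|^\alpha$. Applied to the Taylor polynomials of $f$, this gives

$$s_j^\alpha\le C(a_j/\ell+\ell^{m\alpha}),\qquad0<\ell\le1.$$

The choice $\ell=a_j^{1/(1+m\alpha)}$ gives $s_j^{\alpha'}\le Ca_j$ for large $|j|$. Hence $\sum s_j^{\alpha'}<\infty$.

Let $U$ be a smooth superkernel with $\hat U=0$ off $[-c,c]$, and put $b=f-U_{1/u}*f$. For $u\ge1$ we have $|b(x)|\le C\sum_js_j(1+|x-j|)^{-2/\alpha}$, so $\int|b|^{\alpha'}\le C$. Also $\|b\|_2^2\le|\varphi(u)|\Phi(u)\le\Phi(u/c)^2$ for large $u$. With $\beta'=(2-2\alpha')/(2-\alpha')$, Hölder's inequality yields

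$$\Delta(cu)\le\|b\|_1\le\|b\|_2^{\beta'}\Big(\int|b|^{\alpha'}\Big)^{1-\beta'/2}\le C\Phi(u/c)^{\beta'}.\tag{14}$$

Here $\beta'\uparrow\beta$ as $m\to\infty$.

Define $y_n$ by $\Phi(y_n)=n^{-1/2}$, so that $y_n\to\infty$ and $y_n=n^{o(1)}$. Let $\lambda>\beta^{-1/\theta}$, and choose $c$ and $m$ with $\beta'(\lambda/c^2)^\theta>1$. By (14), $\Delta(\lambda y_n)=o(n^{-1/2})$. Lemmas 1(a) and 2, with $h=1/(\lambda y_n)$, give

$$J_n(L)\le(A\kappa(L)+o(1))\sqrt{\lambda y_n/n}.$$

For any $c>1$, (13) gives $|\varphi|\ge\Phi(y_n/c)\ge n^{-1/2+\gamma}$ on $[0,y_n/c^2]$, for some $\gamma>0$ and all large $n$. Since $J_n^*\le n^{-1/2+o(1)}$, Lemma 5(b) gives $J_n^*\ge(A/c-o(1))\sqrt{y_n/n}$. Let $c\downarrow1$ and $\lambda\downarrow\beta^{-1/\theta}$. □

PROOF OF (b). We make the phase of $\varphi$ oscillate rapidly on a sparse set of bands, leaving the modulus alone. Fix $p'>p>1/\alpha$ and put $\beta'=(2p'-2)/(2p'-1)$. Choose $\sigma$ and $\rho$ with $\beta'<\sigma<\rho^\theta<1$. Since $\beta'\downarrow\beta$ as $p'\downarrow1/\alpha$, we can arrange that $\rho^{-1/2}>q$.

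STEP 1. *The modulus.* The density

$$\bar w(x)=(p-1)\int_0^1w(yx)y^{p-1}dy\tag{15}$$

satisfies $\bar w(x)\asymp(1+|x|)^{-p}$. Its transform is nonincreasing on $[0,\infty)$ and vanishes off $[-1,1]$.

Let $\tau$ be $C^\infty$ and nondecreasing, with $\tau=0$ on $[0,1]$ and $\tau(t+2)=\tau(t)+2$. Define a real Schwartz function $\Psi$ by $\hat\Psi(t)=\exp(1-(1+\tau(|t|))^\theta)$. Put $\lambda_k=2\cdot k!$. On $S_k=[\lambda_k,\lambda_k+1]$, $\hat\Psi$ equals a constant $e_k=\exp(-(1+o(1))\lambda_k^\theta)$.

STEP 2. *The phase.* Let $\chi$ be a nonzero $C^\infty$ function supported in $(0,1)$, with $0\le\chi\le1$. For $N\ge1$, define $g_N$ by

$$\hat g_N(s)=e^{i\chi(s)\sin(Ns^2)}-1=\sum_{l\in\mathbb Z}a_l(s)e^{ilNs^2},$$

where the $a_l(s)$ are the Fourier coefficients of $y\mapsto e^{i\chi(s)\sin y}-1$. They are $C^\infty$ and supported in $(0,1)$, and $\sum\|a_l'\|_1<\infty$. Moreover, $a_1>0$ wherever $\chi>0$. Since the Fresnel integrals are bounded, integration by parts gives, for each such amplitude $a$ and all $x$,

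$$\Big|\int a(s)e^{ilNs^2-isx}ds\Big|\le C\|a'\|_1N^{-1/2},\qquad l\ne0.\tag{16}$$

The term $l=0$ contributes a fixed Schwartz function to $g_N$. The remainder is $O(N^{-1/2})$ by (16). It is also $O((N/|x|)^m)$ for each $m$, because the $m$th derivative of its transform is $O(N^m)$. A weighted geometric mean of these two bounds gives, for every $\zeta>0$,

$$|g_N(x)|\le C_\zeta N^{p-1/2+\zeta}(1+|x|)^{-p}.\tag{17}$$

If $\hat e=\hat g_N$ on $[0,1]$, then (16) shows that $\int\hat e(s)a_1(s)e^{-iNs^2}ds$ equals $\|a_1\|_2^2+O(N^{-1/2})$, and also that its modulus is at most $CN^{-1/2}\|e\|_1$. So, for large $N$,

$$[g_N]_{[0,1]}\ge\sqrt N/C.\tag{18}$$

STEP 3. *The density.* Put $N_k=e_k^{-2/(2p'-1)}$ and $d_k(x)=2e_k\operatorname{Re}(e^{-i\lambda_kx}g_{N_k}(x))$. By (17) with $\zeta=(p'-p)/2$, we have $|d_k(x)|\le Ce_k^\gamma(1+|x|)^{-p}$ for some $\gamma>0$. For small $\eta>0$,

$$f=(1-\eta)\bar w+\eta\Big(\Psi+\sum_kd_k\Big)$$

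is therefore a density with $f(x)\asymp(1+|x|)^{-p}$. The modulus of $\varphi$ is the transform of $(1-\eta)\bar w+\eta\Psi$. So $f\in\mathcal D(\alpha,\theta)$, and $f$ has a moment of order greater than one. If $\theta\ge1$, then $\hat\Psi(t+2)\le e^{-2}\hat\Psi(t)$ for $t\ge0$, which gives $\Phi(u)\le C|\varphi(u)|$. By (18), $[f]_{S_k}\ge e_k^{\beta'}/C$ for large $k$.

STEP 4. *The comparison.* Take $n=\lceil e_k^{-2\sigma}\rceil$ and $c>1$. Lemma 1(b), with $S=\{|t|\ge c\}$, gives $B(L_h)\ge e_k^{\beta'}/C$ for all $h\ge c/\lambda_k$. This is of larger order than $\sqrt{\lambda_k/n}$. Using Lemma 5(a) for smaller $h$ and letting $c\downarrow1$, we get

$$J_n(L)\ge(A\kappa(L)-o(1))\sqrt{\lambda_k/n}.$$

Let $\hat K$ be even, $C^\infty$ and compactly supported, and equal to 1 on $[-\rho,\rho]$ and near $\pm1$. We can make $\pi\int K^2$ as close to $\rho$ as we wish. With $h=1/\lambda_k$ and $k$ large, convolution with $K_h$ leaves $\bar w$ and $d_1,\dots,d_k$ unchanged. So both $B(K_h)$ and $\Delta(2\lambda_k)$ are at most

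$$C[\Psi]_{\{|t|\ge\rho\lambda_k\}}+C\sum_{j>k}\|d_j\|_1\le e_k^{\rho^\theta-o(1)}=o(n^{-1/2}).$$

Here we applied Fact 3 to $\min(\hat\Psi,\hat\Psi(\rho\lambda_k))$. Lemma 2 with $s=2$ gives $J_n(K)\le(A\sqrt{\pi\int K^2}+o(1))\sqrt{\lambda_k/n}$. Since $\rho^{-1/2}>q$, the claim follows. □

REMARK 4. If $\theta=\infty$, or if $\int f^\alpha<\infty$ for all $\alpha\in(0,1/2]$, we can take $\beta'c^\theta>1$ in (14). Then $\Delta(c^4u)\le C\Phi(c^2u)^{\beta'}=o(\Phi(cu))$, and (13) gives (3). Thus (C1) and (C2) hold for every density for which Devroye's theorem gives the constant $\sqrt{\pi\int L^2}$.

REMARK 5. Analyticity cannot replace (C1). Consider the entire density $f(x)=w(x)(1+\sum_ka_k\cos\lambda_kx)$, with $\lambda_k=2\cdot k!$ and $a_k=\exp(-\lambda_k^2)$, and take $n=\lceil a_k^{-4}\rceil$. Every kernel $L$ has $B(L_h)\ge a_k/4$ once $h\lambda_k$ exceeds a constant. By Lemma 5(a), $J_n(L)\ge\sqrt{\lambda_k/n}/C$. A Schwartz kernel $K$ with $\hat K=1$ near $0$ and $\pm1$ can have arbitrarily small $\int K^2$. Taking $h=1/\lambda_k$ as in Step 4, we find that $\sup_K\limsup J_n(L)/J_n(K)=\infty$ for every $L$.

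**7. Arbitrary densities and sample sizes.** By Remark 5, no single kernel competes with all others for all densities. A universal comparison becomes possible if $L$ may depend on $K$. We borrow the flattening device from Wiener's proof that points are sets of spectral synthesis [see Katznelson (2004)].

THEOREM 5. (a) *For every kernel $K$ and $\varepsilon>0$, there is a kernel $L$ with $r(L)>0$ such that*

$$R_n(L_h)\le(2+\varepsilon)R_n(K_h)\qquad\text{for all }f,\ n\text{ and }h.$$

*If $K\in W$, then $L$ is a rescaled superkernel.*

(b) *Let $K(x)=e^{-|x|}/2$. There is a density with $\int\sqrt f<\infty$ such that $\limsup J_n(L)/J_n(K)\ge2$ for every kernel $L$ with $r(L)>0$.*

PROOF OF (a). Take a trapezoidal $F$ with $\|F\|_1\le1+\eta$. Put $D=F_s-K*F_s$, which lies in $W$, and $L=K+D$. Then $1-\hat L(t)=(1-\hat K(t))(1-\hat F(st))$, so $r(L)\ge1/s$. Also

$$\|D\|_1\le\int|K(y)|\,\|F-F(\cdot-y/s)\|_1\,dy\to0\quad\text{as }s\to\infty.$$

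By Fact 2, $(a+\hat g)\hat K=1$ near 0 for some $a$ and $g\in L_1$. For large $s$ we therefore have $D=K*H$, where $H=aD+g*D$ and $\|H\|_1\le\eta$. Now

$$L_h*\mu_n-f=(K_h*\mu_n-f)+(D_h*\mu_n-D_h*f)+F_{sh}*(f-K_h*f).$$

By (4),

$$R_n(L_h)\le R_n(K_h)+\eta V_n(K_h)+(1+\eta)B(K_h)\le(2+3\eta)R_n(K_h).\qquad\square$$

PROOF OF (b). Let $\nu_k$ be the signed measure with masses $-1,2,-1$ at $-k,0,k$. Put $\tau=k^{-3}$ and

$$g_k=w_\tau*\big(\nu_k+(k-|\cdot|)_+\big),\qquad\hat g_k(t)=\hat w(\tau t)(2-2\cos kt)(1+t^{-2}).$$

Let $\bar w$ be given by (15) with $p=4$. Define

$$f=c_0\bar w+\sum_{k\ge1}a_k(g_k)_{h_k},\qquad a_k=h_k^{7/4},$$

where $c_0$ makes the integral one. At stage $k$, call $c_0\bar w$ together with the terms of index less than $k$ the *head*.

Each $g_k$ is a Schwartz function with compactly supported transform. So we can choose $h_k\downarrow0$ recursively, fast enough for the following to hold.

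- The $k$th term is at most $2^{-k-2}\bar w$ in absolute value. Thus $f$ is a density and $f\le2\bar w$.
- The transform of the head vanishes for $|t|\ge1/(k^2h_k)$, and the second derivative of the head has $L_1$ norm $o(a_k/h_k^2)$.
- The terms of index greater than $k$ have total $L_1$ norm $o(a_k)$.
- With $n=\lceil k/(a_k^2h_k)\rceil$, we have $k^2/h_k=o(n^{1/4})$.

We work along these $n$. Since $\hat K(t)=1/(1+t^2)$, we have $g-K_h*g=-h^2K_h*g''$ for the head $g$, and $g_k-K*g_k=w_\tau*\nu_k$. Hence $B(K_{h_k})\le(4+o(1))a_k$. Since $f\le2\bar w$, the integrals $\int\sqrt{(K^2)_h*f}$ are bounded for $h\le1$. So $V_n(K_{h_k})\le C/\sqrt{nh_k}=o(a_k)$, and

$$J_n(K)\le(4+o(1))a_k.$$

It remains to show that $R_n(L_{\ell h_k})\ge(8-o(1))a_k$ for every positive sequence $\ell=\ell_k$. Passing to subsequences, we need only consider three cases.

CASE 1: $\ell\le k^{-2}$. Lemma 5(a), with $z_n=k^2/h_k$, gives $R_n(L_{\ell h_k})\ge\sqrt k\,a_k/C$.

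CASE 2: $\ell\to\infty$. Let $t$ be the least odd multiple of $\pi/k$ exceeding $\ell^{-1/2}$. Then $t\to0$ and $\ell t\to\infty$, and the transform of the head vanishes at $t/h_k$. Therefore

$$B(L_{\ell h_k})/a_k\ge|1-\hat L(\ell t)|\,(\hat g_k(t)-o(1))\to\infty.$$

CASE 3: $k^{-2}\le\ell\le C$. For large $k$, convolution with $L_{\ell h_k}$ leaves the head unchanged. So

$$B(L_{\ell h_k})=a_k\|g_k-L_\ell*g_k\|_1+o(a_k).$$

By Fact 3 applied to $\min(t^{-2},r(L)^{-2})$, the function $(1-\hat L(t))/t^2$ is the transform of some $Z\in L_1$, and $\int Z=0$. Comparing transforms, we see that

$$g_k-L_\ell*g_k=\nu_k*y,\qquad y=w_\tau-w_\tau*(L-\ell^2Z)_\ell,\qquad\int y=0.$$

Let $E=[-\ell/\sqrt k,\ell/\sqrt k]$. Then $\int_Ew_\tau\to1$. The integral over $E$ of the absolute value of the second term of $y$ is at most the supremum of $\int_I(|L|+C^2|Z|)$ over intervals $I$ of length $2/\sqrt k$, which tends to zero. So $\int_Ey\to1$, and $\|y\|_1\ge2-o(1)$ because $\int y=0$.

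Since $\ell$ is bounded, $\int_{|x|>k/2}|y|\to0$. The three translates in $\nu_k*y$ are thus asymptotically disjoint, and

$$\|\nu_k*y\|_1=4\|y\|_1-o(1)\ge8-o(1).\qquad\square$$
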